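\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}

\title{How to Compute a Moving Sum Reproducibly\\[1ex]
\large Bracketings That Depend Only on the Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a sliding window product \emph{reproducible} if the bracketing of each
window is determined by its contents, regardless of its position in the stream.
We ask how many applications of the binary operation this takes when items are
kept in order and identical expressions may be reused. For windows of $n$ items
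of $b$ bits, with $\log^*(nb)=o(n^{1/14})$, we give a deterministic method that
uses $4+o(1)$ operations per item, amortized, on every input. On streams of
distinct items the constant $4$ is optimal among algorithms that retain only
subexpressions of the current window. With unrestricted reuse, $7/2-o(1)$
operations per item are necessary if the alphabet is large enough. Without
reproducibility, $3$ suffice.
\end{abstract}

\section{Introduction}

In double precision arithmetic, $(0.1+0.2)+0.3$ and $0.1+(0.2+0.3)$ are different
numbers. The Two Stacks algorithm, asked for moving sums of length $3$, returns
one or the other according to where the window falls in its current batch.
Dropping the first item of a long series can therefore change results millions
of places later, in windows that never contained that item.

Maslen and Rockmore \cite[Section 2.4]{MR} count freedom from extraneous choices
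among the properties by which a moving sum algorithm should be judged. Two Stacks
and their own DEW algorithm use no data from outside the window, but the choice
of bracketing does come from outside it. This choice is visible whenever the
operation is not exactly associative, as with floating point sums and matrix
products, or the nonassociative companion operations of \cite[Chapter 7]{MR}.
Their vector algorithms \cite[Chapters 11--13]{MR} bracket all full windows alike,
but need at least $\log_2 n$ operations per item, where Two Stacks and DEW need
$3$.

This suggests a question. \emph{How many operations does it take to give equal
windows equal bracketings?} We have three main results.

\begin{itemize}
\item A deterministic algorithm, for any operation on $b$-bit items, that uses
$4+o(1)$ operations per item on every input, provided $\log^*(nb)=o(n^{1/14})$.
The bound is amortized and does not count the work of choosing the brackets
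(Theorem~\ref{thm:upper}).

\item A matching lower bound for algorithms that carry only the current
expression from one window to the next. On random distinct items they need
$4(n-1)/(n+2)$ operations per step on average (Theorem~\ref{thm:update}).

\item A lower bound of $7/2-o(1)$ operations per item, over large alphabets, for
algorithms that may store and reuse every intermediate result
(Theorem~\ref{thm:total}). Thus no reproducible algorithm matches Two Stacks on
all inputs.
\end{itemize}

\noindent
The lower bounds concern algorithms that keep the items in order and use no
algebraic identities. We do not determine whether unrestricted reuse can bring
the constant below $4$.

\subsection*{Guide to the Reader}

Section~\ref{sec:definitions} defines the problem and works through two simple
algorithms. Section~\ref{sec:lower} derives both lower bounds from one lemma about
bracketings that recur after $n+2$ steps. Section~\ref{sec:upper}, which can be
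read independently of Section~\ref{sec:lower}, gives the algorithm for arbitrary
inputs. Sections~\ref{sec:summary} and \ref{sec:related} contain a summary and the
relation to earlier work.

\section{Reproducible Sliding Window Products}
\label{sec:definitions}

\subsection{Definitions}

Let $A$ be a finite set with a binary operation $*$, and let $2\le n\le N$. A
\emph{stream} is a sequence of items $a_1,\dots,a_N\in A$. The item in position
$x$ lies between the \emph{boundaries} $x-1$ and $x$, and we write $a(x,y]$ for
the word $a_{x+1}\cdots a_y$. For $0\le t\le N-n$, \emph{window $t$} is the word
$a(t,t+n]$. New items are written on the right, which is the mirror image of the
convention in \cite{MR}.

An \emph{expression} is an element of $A$, or a formal product of two expressions.
Expressions of the second kind are called \emph{products}. Two expressions are
equal when they have the same sequence of items and the same brackets.

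\begin{definition}[Bracketing Rule]
A \emph{bracketing rule} is a function that assigns to each word in $A^n$ a
complete bracketing of that word.
\end{definition}

If every window is evaluated as the rule prescribes, then equal windows give
identical results, in any stream and at any position, whatever the operation $*$
may be.

\begin{definition}[Total Cost, Update Cost]
Given a rule and a stream, let $D_t$ be the set of products that occur as
subexpressions of the bracketed window $t$, and put $D_{-1}=\emptyset$. The
\emph{total cost} is $|\bigcup_t D_t|$. The \emph{update cost} is
$\sum_t|D_t\setminus D_{t-1}|$.
\end{definition}

\begin{remarks}\
\begin{enumerate}
\item The total cost is the number of applications of $*$ when no expression is
evaluated twice. The update cost is the number when only the subexpressions of
the preceding window are remembered. The total cost never exceeds the update cost.
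\item Two Stacks works within the stricter regime. Its stored prefix and suffix
products are subexpressions of the current window.
\item A rule may be an arbitrary function, and may be tailored to $*$. The model
excludes reordering the items, taking inverses, and exploiting the fact that two
different expressions have the same value.
\end{enumerate}
\end{remarks}

The \emph{left fold} of $e_1,\dots,e_m$ is $(\cdots(e_1*e_2)*\cdots)*e_m$, and the
\emph{right fold} is $e_1*(\cdots*(e_{m-1}*e_m)\cdots)$. A left fold contains the
left folds of all prefixes, and a right fold contains the right folds of all
suffixes. Empty factors are omitted from all formulae.

\subsection{Fixed Bracketings}

Let $\ell(n)\ge\log_2 n$ be the length of a shortest addition chain for $n$. The
vector algorithms of \cite{MR} use one bracketing for all words, and with a
shortest chain their total cost is at most $\ell(n)N$. Nothing better is possible
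without looking at the data.

\begin{lemma}\label{lem:fixed}
If the items of a stream are distinct and all its windows receive the same
bracketing, then the total cost is at least $\ell(n)(N-n+1)$.
\end{lemma}

\begin{proof}
The lengths of the subexpressions form an addition chain for $n$, so the
bracketing has products of at least $\ell(n)$ different lengths. Choose one of
each length. Their instances in the $N-n+1$ windows are all different.
\end{proof}

\begin{remark}
The lemma also applies to any rule that only compares items in a linear order, by
taking an increasing stream. Over an infinite alphabet it applies to every rule,
since Ramsey's theorem gives an infinite sequence whose subsequences of length $n$
are all bracketed alike. A constant bound for all inputs must therefore assume
something about the size of the items.
\end{remark}

\subsection{The Minimum Pivot Algorithm}

Two Stacks splits each window at a batch boundary. The simplest way to make the
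split depend on the contents is to put it at a minimum, as in winnowing
\cite{SWA,Roberts}.

\begin{algorithm}[Minimum Pivot]\label{alg:min}
Fix a linear order on $A$. To bracket $a(t,t+n]$:
\begin{description}
\item[Step 1] Find the position $h$ of its first smallest item.
\item[Step 2] Multiply the right fold of $a(t,h]$ by the left fold of $a(h,t+n]$.
\end{description}
\end{algorithm}

\begin{lemma}\label{lem:min}
On a uniformly random stream of $N$ distinct items, Algorithm~\ref{alg:min} has
\[
\mathbb E\,|D_t\setminus D_{t-1}|\le \frac{4(n-1)}{n+1}
\qquad\text{for } 1\le t\le N-n.
\]
\end{lemma}

\begin{proof}
Two consecutive windows span $n+1$ items. With probability $(n-1)/(n+1)$ the
smallest of these belongs to both windows. The pivot then stays in place, and at
most two products are new. With the remaining probability $2/(n+1)$, at most $n-1$
products are new.
\end{proof}

On a sorted stream of distinct items this algorithm needs $n-1$ operations per
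step. We repair that in Section~\ref{sec:upper}. First we show that its average
cannot be improved, except in lower order terms.

\section{Lower Bounds}
\label{sec:lower}

\subsection{The Return Lemma}

A product in a bracketed window has the \emph{triple} $(x,y,z)$ if its two factors
occupy $a(x,y]$ and $a(y,z]$. It \emph{covers} the positions $x+1,\dots,z$. The
sets covered by two products of one window are nested or disjoint. All intervals
below are intervals of integers, and throughout this section
\[
P=n+2.
\]

\begin{lemma}\label{lem:ranges}
Divide the boundaries $t,\dots,t+n$ of a window into three consecutive nonempty
intervals $X,Y,Z$. Every bracketing of the window has a triple in
$X\times Y\times Z$.
\end{lemma}

\begin{proof}
The whole window has its left boundary in $X$ and its right boundary in $Z$. Take
a shortest subexpression with this property. It is a product, because $Y$ is
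nonempty. If its middle boundary were in $X$ or $Z$, one of its factors would be a
shorter example.
\end{proof}

\begin{lemma}[Return Lemma]\label{lem:return}
Let windows $0,\dots,P$ be bracketed in any way such that windows $0$ and $P$ have
the same bracketing. Then windows $1,\dots,P-1$ contain at least $3(n-1)$ distinct
triples that occur in neither window $0$ nor window $P$.
\end{lemma}

\begin{proof}
Call the $n-1$ triples of window $0$ \emph{nodes}. To a node $v=(i,k,j)$ associate
the five consecutive intervals
\[
(i,k],\qquad (k,j],\qquad (j,\,i+P),\qquad [i+P,\,k+P),\qquad [k+P,\,j+P).
\]
They are nonempty, the middle one because $j-i\le P-2$. Any three adjacent
intervals make up the boundaries of a window, namely window $i+1$, $k+1$ or $j+1$.
By Lemma~\ref{lem:ranges}, these windows contain triples $(x,y,z)$ of the following
three kinds.
\[
\begin{array}{llll}
\text{First kind:}  & x\in(i,k],     & y\in(k,j],       & z\in(j,\,i+P).\\
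\text{Second kind:} & x\in(k,j],     & y\in(j,\,i+P),   & z\in[i+P,\,k+P).\\
\text{Third kind:}  & x\in(j,\,i+P), & y\in[i+P,\,k+P), & z\in[k+P,\,j+P).
\end{array}
\]
Choose one of each kind for each node. We check that these $3(n-1)$ triples are
distinct. Write $\bar y=y-P+1$ and $\bar z=z-P+1$.

A triple and its kind determine the node $v$. For the first kind, $v$ is the
smallest node covering $x$ and $y$, since these positions lie in its two different
factors. For the second kind the same holds with $\bar z$ and $x$, and for the
third kind with $\bar y$ and $\bar z$.

No triple is of both the first and third kinds, as these require $y\le n$ and
$y\ge P$ respectively. Now suppose a triple is of the second kind for
$v_1=(i_1,k_1,j_1)$.
\begin{itemize}
\item If it is of the first kind for $v$, then both nodes cover $x$, and only $v$
covers $y$. So $v_1$ lies inside $v$. This gives $z\ge i_1+P\ge i+P$, a
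contradiction.
\item If it is of the third kind for $v$, then both nodes cover $\bar z$, and only
$v$ covers $\bar y$, since $\bar y\le i_1$. Again $v_1$ lies inside $v$. This gives
$x\le j_1\le j$, a contradiction.
\end{itemize}

It remains to exclude windows $0$ and $P$, whose triples have all entries at most
$n$ and at least $P$ respectively. A triple of the second kind belongs to neither.
One of the first kind could only belong to window $0$. But it covers $y$, which
$v$ covers, and $z$, which $v$ omits, and it omits $x$, which $v$ covers. Such a
partial overlap is impossible. One of the third kind could only belong to window
$P$, and then its translate by $-P$ would be a node. That node would cover $\bar y$
and $i$ and omit $\bar z$, again overlapping $v$ partially.
\end{proof}

\subsection{Update Cost}

A stream of period $P$ forces any rule to satisfy the hypothesis of the Return
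Lemma. Moreover, two consecutive windows span too few items to reveal that the
stream is periodic.

\begin{theorem}[Update Cost Lower Bound]\label{thm:update}
Let $|A|\ge N\ge n+2$. For every bracketing rule, a uniformly random stream of $N$
distinct items has
\[
\mathbb E\,|D_t\setminus D_{t-1}|\ge\frac{4(n-1)}{n+2}
\qquad\text{for } 1\le t\le N-n.
\]
\end{theorem}

\begin{proof}
The number $|D_t\setminus D_{t-1}|$ is a function of $n+1$ consecutive items, and
the function does not depend on $t$. Let $u$ be its average over all words of
$n+1$ distinct items. This is the expectation in the statement.

Consider a different stream, obtained by repeating a uniformly random word of $P$
distinct items. Any $n+1$ consecutive items of it are distinct and uniformly
distributed. Hence on this stream
\[
\mathbb E\sum_{t=1}^{P}|D_t\setminus D_{t-1}|=Pu.
\]
By distinctness, an expression common to two consecutive windows occupies the same
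positions in both. So $|D_t\setminus D_{t-1}|$ is at least the number of triples
of window $t$ that are absent from window $t-1$. The sum is therefore at least the
number of triples that occur in windows $1,\dots,P$ but not in window $0$.

Windows $0$ and $P$ are equal words, so Lemma~\ref{lem:return} supplies $3(n-1)$
such triples. Window $P$ supplies $n-1$ more. Thus $Pu\ge4(n-1)$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:min}, the best expected cost per step on random distinct items
lies between $4(n-1)/(n+2)$ and $4(n-1)/(n+1)$. The lower bound also holds for
rules chosen by a random seed, since it holds for each value of the seed.
\end{remark}

\subsection{Total Cost}

Unrestricted reuse raises two difficulties. A product may drop out of the
expression and return later at no charge. Also, a periodic stream costs nothing
after its first period. The next two lemmas deal with these in turn. A
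\emph{class} of triples is an orbit under translation by multiples of $P$.

\begin{lemma}\label{lem:classes}
Suppose that for all $t\ge0$ the bracketing of window $t$ depends only on $t$
modulo $P$. Then the triples that occur belong to at least $\frac72(n-1)$ classes.
\end{lemma}

\begin{proof}
Call a class \emph{inner} if it has a member with all entries in $[0,n]$. That
member is unique, so window $0$ accounts for $n-1$ inner classes. Among the classes
that occur, let $\beta$ be the number of other inner classes, and let $\alpha$ be
the number that are not inner.

The triples given by Lemma~\ref{lem:return} have entries in $[1,2n+1]$, and none is
in a class of window $0$. A class has at most two members in this range, and if it
has two then it is inner. Hence
\[
\alpha+2\beta\ge3(n-1).
\]
Next apply Lemma~\ref{lem:ranges} to window $t$ with the intervals
\[
\begin{array}{llll}
\{t\}, & [t+1,n],      & [n+1,t+n], & \text{for } 1\le t\le n-1,\\{}
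[t,n], & [n+1,t+n-1],  & \{t+n\},   & \text{for } 2\le t\le n.
\end{array}
\]
The first line gives triples with distinct $x$ and with $y\le n$. The second gives
triples with distinct $z$ and with $y>n$. All of them cover position $n+1$, so they
lie in distinct classes, none of them inner. Hence $\alpha\ge2(n-1)$. Adding the
two inequalities gives $\alpha+\beta\ge\frac52(n-1)$.
\end{proof}

\begin{lemma}\label{lem:fresh}
If $|A|>NP\,4^{nP}$, then for every rule there is a stream of $N$ distinct items in
which the bracketing of window $t$ depends only on $t$ modulo $P$.
\end{lemma}

\begin{proof}
Let $q=|A|$, and regard the points of $A^P$ as cyclic words. The \emph{pattern} of
a point is the list of bracketings that the rule assigns to its $P$ cyclic windows.
There are at most $4^{nP}$ patterns, so some set $W$ of more than $NPq^{P-1}$
points has a common pattern.

A \emph{line} is obtained by fixing all coordinates but one, so there are
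$Pq^{P-1}$ lines. As long as some line contains between $1$ and $N$ points of $W$,
delete those points from $W$. Each line is emptied at most once, so $W$ stays
nonempty. In the end every line that meets $W$ contains more than $N$ of its
points.

Start at any point of $W$. For $x=1,\dots,N$, change coordinate $x\bmod P$ to an
item $a_x$ different from $a_1,\dots,a_{x-1}$, chosen so that the point stays in
$W$. After step $t+n$, the word $a(t,t+n]$ is the cyclic window of the current
point that begins at coordinate $(t+1)\bmod P$. Its bracketing is therefore the
corresponding entry of the common pattern.
\end{proof}

\begin{theorem}[Total Cost Lower Bound]\label{thm:total}
If $|A|>N(n+2)4^{n(n+2)}$, then for every bracketing rule there is a stream of $N$
distinct items whose total cost is at least
\[
\frac72\,(n-1)\left\lfloor\frac{N-n+1}{n+2}\right\rfloor .
\]
\end{theorem}

\begin{proof}
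Take the stream of Lemma~\ref{lem:fresh}, and let $m=\lfloor(N-n+1)/P\rfloor$. We
may assume $m\ge1$. Each class counted by Lemma~\ref{lem:classes} has a member in
some window $t<P$, and hence has $m$ distinct members in windows
$t,t+P,\dots,t+(m-1)P$. Since the items are distinct, distinct triples belong to
distinct expressions.
\end{proof}

For example, with $N=n^2$ and items of $3n^2$ bits, the bound is $(7/2-o(1))N$.

\section{The Offset Marker Algorithm}
\label{sec:upper}

In this section $A\subseteq\{0,1\}^b$ with $b\ge1$, and $K=\log^*(nb)$. Here
$\log^*x$ is the number of times $\log_2$ must be applied to $x$ to reach a value
at most $1$. We extend the stream arbitrarily in both directions. The extension
will not affect the bracketing of any window.

\subsection{Markers}

We use two published results.
\begin{description}
\item[Deterministic coin tossing \cite{CV,GPS}]\ \\
Suppose the vertices of a directed path carry $m$-bit labels, with adjacent labels
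distinct. A maximal independent set can be chosen by a fixed rule that decides each
vertex from the labelled path within $O(1+\log^*m)$ steps of it.
\item[The periodicity lemma \cite{FW}]\ \\
A word with periods $p$ and $p'$ and length at least $p+p'$ has period
$\gcd(p,p')$. Consequently, if two subwords each have a period less than $s$, and
they overlap in at least $2s-2$ items, then they have the same least period, and
this is a period of their union.
\end{description}

The following lemma is a form of the partitioning sets of Birenzwige, Golan and
Porat \cite{BGP}. We include a proof of the version we need.

\begin{lemma}[Markers]\label{lem:markers}
There is an absolute integer constant $\gamma\ge2$ such that, for every power of
two $s$ with $2\le s\le n$, the boundaries of all streams can be marked so that the
following hold.
\begin{enumerate}
\item Whether $\mu$ is marked is a fixed function of the word
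$a(\mu-\gamma sK,\ \mu+\gamma sK]$.
\item Markers are at least $s$ apart.
\item If $\mu$ is marked, then $a(\mu-s,\mu+s]$ has no period less than $s$.
\item If $x\le y$ and $[x-2s,y+2s]$ contains no marker, then $a(x-s,y+s]$ has a
period less than $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Label the boundary $\mu$ with the word $a(\mu-s,\mu+s]$. Let $G_0$ be the set of
boundaries whose labels have no period less than $s$. Two members of $G_0$ at
distance less than $s$ have different labels, as otherwise their distance would be
a period of the label.

Suppose $2^j<s$ and the members of $G_j\subseteq G_0$ are at least $2^j$ apart.
Join consecutive members whose distance is less than $2^{j+1}$. This forms paths in
which adjacent labels differ. Let $G_{j+1}$ be the union of the maximal independent
sets chosen on these paths by deterministic coin tossing. Its members are at least
$2^{j+1}$ apart, and every member of $G_j$ is within distance $2^{j+1}$ of one of
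them. The markers are the members of $G_{\log_2 s}$. This gives parts 2 and 3.

Labels have at most $2nb$ bits, so stage $j$ looks a distance $O(2^jK)$. Summing
over $j$ gives part 1. Every member of $G_0$ is within distance $2s$ of a marker.
Under the hypothesis of part 4, therefore, all labels in $[x,y]$ have a period less
than $s$. Consecutive labels overlap in $2s-1$ items, and part 4 follows from the
periodicity lemma.
\end{proof}

We use markers at two scales. Let $s$ and $S$ be the powers of two with
\[
n^{3/7}\le s<2n^{3/7},\qquad n^{5/7}\le S<2n^{5/7}.
\]
The corresponding markers are called \emph{fine} and \emph{coarse}. Their
\emph{radii} are defined to be
\[
c=\gamma sK,\qquad C=2\gamma SK\ \ge\ c+2S.
\]
We assume that $K\le n^{1/14}$, and that $n$ exceeds an absolute constant large
enough to give $n\ge16C$. A marker $\mu$ of radius $\kappa$ is \emph{visible} in
window $t$ if $t\le\mu-\kappa$ and $\mu+\kappa\le t+n$. By part 1, the positions of
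the visible markers relative to the window are determined by its contents.

A window with no visible marker is nearly periodic, and most such windows have been
seen before. Call a window \emph{novel} if it is not equal, as a word, to any
earlier window.

\begin{lemma}\label{lem:periodic}
Let $(\sigma,\kappa)$ be $(s,c)$ or $(S,C)$, and put $d=\kappa+\sigma$. Call a
window \emph{blank} if it has no visible marker of this scale.
\begin{enumerate}
\item If window $t$ is blank, then $a(t+d,\,t+n-d]$ has a period less than
$\sigma$.
\item The indices of the novel blank windows are covered by $O(N/n)$ intervals of
length at most $3\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is Lemma~\ref{lem:markers}(4) with $x=t+\kappa+2\sigma$ and
$y=t+n-\kappa-2\sigma$.

For part 2, divide the window indices into $O(N/n)$ groups of at most $n/2$
consecutive indices. Let $t_1$ and $t_2$ be the first and last blank windows of a
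group. Their periodic subwords from part 1 overlap in at least
$n/2-2d\ge n/4\ge2\sigma$ items. Hence $a(t_1+d,\,t_2+n-d]$ has a period
$p<\sigma$. If $t_1+d+\sigma\le t\le t_2-d$, then window $t$ equals window $t-p$.
The other indices in $[t_1,t_2]$ lie in two intervals of length at most $3\kappa$.
\end{proof}

\subsection{Description of the Algorithm}

It would be natural to cut each window at its markers, but the markers near its
ends are not visible. We therefore move the cuts outwards. In the left part of the
window we cut $c$ places to the left of each fine marker, and in the right part $c$
places to the right. A cut of the first sort remains known until it leaves the
window, and a cut of the second sort is known as soon as it enters. The two parts
meet at a pivot, and the coarse markers keep the pivot from moving often.

\begin{algorithm}[Offset Marker]\label{alg:offset}
To bracket the window $a(t,t+n]$:
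\begin{description}
\item[Step 1]
If no fine marker is visible, use Lemma~\ref{lem:periodic}(1) to write the window
as $w\,u^e\,w'$. Here $|w|=c+s$, the length of $u$ is the least period of
$a(t+c+s,\,t+n-c-s]$, and $e$ is the number of complete periods in that word. Take
the left folds of $w$, $u$ and $w'$, form $u^e$ by binary exponentiation, and return
$w*(u^e*w')$.

\item[Step 2]
Otherwise let $\mu_1<\dots<\mu_r$ be the visible fine markers. If a coarse marker is
visible, let $\nu$ be the first one, and let the \emph{pivot} $\mu_h$ be the fine
marker nearest to $\nu$, with ties resolved to the left. If no coarse marker is
visible, put $h=1$.

\item[Step 3]
Put $\lambda_i=\mu_i-c$ and $\rho_i=\mu_i+c$, and cut the window at
\[
t\le\lambda_1<\dots<\lambda_h<\rho_h<\dots<\rho_r\le t+n.
\]
Bracket each piece to the left of $\lambda_h$ as a right fold, and each other piece
as a left fold.

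\item[Step 4]
Let $U$, $J$ and $V$ be the bracketed pieces $a(t,\lambda_1]$,
$a(\lambda_h,\rho_h]$ and $a(\rho_r,t+n]$. Let $L$ be the right fold of the list of
pieces between $\lambda_1$ and $\lambda_h$, and let $R$ be the left fold of the list
of pieces between $\rho_h$ and $\rho_r$. Return
\[
U*(M*V),\qquad\text{where } M=(L*J)*R.
\]
\end{description}
\end{algorithm}

Step 2 needs a justification. Some fine marker lies within distance $2S$ of $\nu$,
since otherwise Lemma~\ref{lem:markers}(4) would give $a(\nu-S,\nu+S]$ a period less
than $s$, contrary to Lemma~\ref{lem:markers}(3). All fine markers this close to
$\nu$ are visible, because $C\ge c+2S$. So the pivot is one of the $\mu_i$, every
step depends only on the contents of the window, and the algorithm is a bracketing
rule.

\subsection{Offset Marker Complexity}

\begin{theorem}[Four Operations per Item]\label{thm:upper}
Let $A\subseteq\{0,1\}^b$, and suppose $K=\log^*(nb)\le n^{1/14}$. There is a
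computable bracketing rule, independent of $*$, whose total cost on every stream of
$N\ge n$ items is at most
\[
\bigl(4+O(K^2n^{-1/7})\bigr)N,
\]
with an absolute implied constant. If no window contains a repeated item, the same
bound holds for its update cost.
\end{theorem}

\begin{proof}
For bounded $n$ any rule will do. Otherwise use Algorithm~\ref{alg:offset}. A window
that is not novel adds nothing to the total cost. We count the products in six
groups.

\begin{enumerate}
\item \emph{Products inside pieces to the left of $\lambda_h$.}
Each is the right fold of some $a(x,\lambda]$, where $\lambda$ is the first boundary
after $x$ such that $\lambda+c$ is a fine marker. This includes the products inside
$U$, because a fine marker $\mu<\mu_1$ with $\mu-c\ge t$ would be visible. Such a
product is determined by $x$, so there are at most $N$.

\item \emph{Products inside pieces to the right of $\rho_h$.}
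Likewise each is the left fold of some $a(\rho,x]$, where $\rho$ is the last
boundary before $x$ such that $\rho-c$ is a fine marker. There are at most $N$.

\item \emph{The products that join $U$ and $V$ to $M$.}
There are at most $2N$.
\end{enumerate}

\noindent
The remaining products of Steps 3 and 4 are those inside $J$, those that join the
pieces of $L$ and of $R$, and the two that form $M$. Call them \emph{core} products.
A single window has at most
\[
g=2c+n/s+2=O(n^{4/7})
\]
of them, and they are determined by the visible fine markers and the pivot. By
Lemma~\ref{lem:markers}(2), the set of visible fine markers changes $O(1+\tau/s)$
times in any $\tau$ consecutive windows.

\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Core products of windows with a visible coarse marker.}
The windows with a given first visible coarse marker are consecutive. Call them a
\emph{phase}. There are $O(N/S)$ phases. Within a phase the pivot and $J$ are fixed,
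each $L$ is a subexpression of the preceding $L$, and each $R$ is a subexpression of
the following $R$. A phase thus contributes at most $2g$ products, together with two
for each change in the visible fine markers. The sum over all phases is
\[
O(gN/S+N/s)=O(Nn^{-1/7}).
\]

\item \emph{Core products of novel windows with no visible coarse marker.}
Here $h=1$. By Lemma~\ref{lem:periodic}(2), these windows lie in $O(N/n)$ intervals,
in each of which the set of visible fine markers takes $O(C/s)$ values. The
contribution is
\[
O\Bigl(\frac Nn\cdot\frac Cs\cdot g\Bigr)=O(NKn^{-1/7}).
\]

\item \emph{Products of novel windows handled by Step 1.}
By Lemma~\ref{lem:periodic}(2), there are $O(Nc/n)$ such windows. Each has
$O(c+\log n)=O(c)$ distinct products. The contribution is
$O(Nc^2/n)=O(NK^2n^{-1/7})$.
\end{enumerate}

\noindent
Adding the six bounds proves the first assertion.

Now suppose no window contains a repeated item. By Lemma~\ref{lem:periodic}(1),
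every window has a visible coarse marker. So groups 5 and 6 are empty, and the pivot
is a nondecreasing function of $t$. The product $a(x,\lambda]$ occurs as a member of
group 1 exactly when $t\le x$ and the pivot is at least $\lambda+c$. The product
$a(\rho,x]$ occurs as a member of group 2 exactly when $t+n\ge x$ and the pivot is at
most $\rho-c$. Each of these conditions defines an interval of values of $t$. The
products in groups 3 and 4 were already counted once for each window, or for each
interval of use within a phase. Thus every occurrence of a product lies in an
interval of use that we have counted, and the product can be new only at the start
of that interval. The same count therefore bounds the update cost.
\end{proof}

\subsection{Offset Marker Properties}

\begin{description}
\item[Correctness]\ \\
Every output is a bracketing of its window, with the items in order. For associative
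$*$ it is the usual sliding window product. For a companion operation of a
semi-associative action, it represents the correct composite function
\cite[Chapter 7]{MR}.

\item[Reproducibility]\ \\
A result does not change if the stream is started elsewhere, is divided among
processors in overlapping sections, or is reduced to the single window in question.

\item[Streaming and latency]\ \\
A window can be evaluated as soon as its last item arrives. The operation count is
amortized, and we claim no constant bound for an individual step.

\item[Bookkeeping]\ \\
We count only applications of $*$. Finding markers and recognizing repeated
expressions take additional work. The error term in Theorem~\ref{thm:upper} also
decays slowly, so for moderate $n$ and irregular data Algorithm~\ref{alg:min} is the
more practical choice.
\end{description}

\section{Summary of Results}
\label{sec:summary}

The table lists operations per item as $n$ and $N/n$ tend to infinity. The upper
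bounds in the last two rows assume $\log^*(nb)=o(n^{1/14})$. Each lower bound assumes
an alphabet as large as its statement requires.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|c|c|}
\hline
Bracketing & Cost & Streams & Lower bound & Upper bound\\
\hline
Fixed & total & all & $(1-o(1))\ell(n)$ & $\ell(n)$ \cite{MR}\\
Any rule & update & random, distinct items & $4-o(1)$ & $4$\\
Any rule & update & all with distinct items & $4-o(1)$ & $4+o(1)$\\
Any rule & total & all & $7/2-o(1)$ & $4+o(1)$\\
\hline
\end{tabular}
\end{center}

The gap in the last row would close if $\frac72(n-1)$ could be replaced by $4(n-1)$
in Lemma~\ref{lem:classes}. We conjecture that it can, but have not proved it. The
obstacle is that a triple of the first kind in the Return Lemma may be a translate of
a triple of the third kind. It is also open whether reordering the items helps when
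$*$ is commutative.

\section{Related Work and References}
\label{sec:related}

The method of combining a suffix product with a prefix product goes back to van Herk
\cite{vH} and Gil and Werman \cite{GW}. Its streaming forms are developed in
\cite{THS,MR}. These algorithms choose their split points from the position in the
stream or the history of updates.

For floating point addition, reproducibility can be obtained by replacing the
operation with an exactly associative accumulator, as in Ahrens, Demmel and Nguyen
\cite{ADN}. Such an accumulator can be used with Two Stacks. Zhu et al.\ \cite{Zhu}
likewise obtain identical results under different forms of parallelism by removing
nonassociative reductions. These methods change the operation, whereas here it is
given and arbitrary, so our lower bounds do not apply to them.

Choosing a tree from the contents of a sequence, so that cached results survive an
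edit, is an idea of Pugh and Teitelbaum \cite{PT}. It also underlies the dynamic
string structures of Mehlhorn, Sundar and Uhrig \cite{MSU} and Gawrychowski et al.\
\cite{GKKLS}, and the chunking algorithm of Berger \cite{Berger}. These handle much
more general edits than a slide, with update bounds that are logarithmic or larger.
The markers in Lemma~\ref{lem:markers} come from this line of work, and in particular
from \cite{CV,BGP}. What Section~\ref{sec:upper} adds is the use of offset cuts and a
slowly moving pivot to reach the constant $4$.

The probability $2/(n+1)$ in Lemma~\ref{lem:min} is the known density of random
minimizers \cite{SWA,Roberts}. The averaging over cyclic words in
Theorem~\ref{thm:update} follows an idea used by Kille et al.\ \cite{Kille} to bound
the density of sampling schemes. Their bounds concern one selected position per
window, whereas the Return Lemma concerns an entire bracketing. We know of no earlier
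lower bound separating reproducible sliding window algorithms from unrestricted ones.

\begin{thebibliography}{99}

\bibitem{ADN}
W. Ahrens, J. Demmel, and H. D. Nguyen.
Algorithms for efficient reproducible floating point summation.
\emph{ACM Trans. Math. Software}, 46(3), 2020.

\bibitem{Berger}
B. Berger.
The Chonkers algorithm: Content-defined chunking with provable strict guarantees on
size and locality.
arXiv:2509.11121, 2025.

\bibitem{BGP}
O. Birenzwige, S. Golan, and E. Porat.
Locally consistent parsing for text indexing in small space.
In \emph{Proc. SODA}, 2020.

\bibitem{CV}
R. Cole and U. Vishkin.
Deterministic coin tossing with applications to optimal parallel list ranking.
\emph{Inform. and Control}, 70(1):32--53, 1986.

\bibitem{FW}
N. J. Fine and H. S. Wilf.
Uniqueness theorems for periodic functions.
\emph{Proc. Amer. Math. Soc.}, 16:109--114, 1965.

\bibitem{GKKLS}
P. Gawrychowski, A. Karczmarz, T. Kociumaka, J. {\L}\k{a}cki, and P. Sankowski.
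Optimal dynamic strings.
In \emph{Proc. SODA}, 2018. arXiv:1511.02612.

\bibitem{GW}
J. Gil and M. Werman.
Computing 2-D min, median, and max filters.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 15(5):504--507, 1993.

\bibitem{GPS}
A. V. Goldberg, S. A. Plotkin, and G. E. Shannon.
Parallel symmetry-breaking in sparse graphs.
\emph{SIAM J. Discrete Math.}, 1(4):434--446, 1988.

\bibitem{Kille}
B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, and T. J. Treangen.
A near-tight lower bound on the density of forward sampling schemes.
\emph{Bioinformatics}, 41(1), 2025.

\bibitem{MR}
D. K. Maslen and D. N. Rockmore.
How to compute a moving sum.
arXiv:2509.00537, 2025. Corrected February 2026.

\bibitem{MSU}
K. Mehlhorn, R. Sundar, and C. Uhrig.
Maintaining dynamic sequences under equality tests in polylogarithmic time.
\emph{Algorithmica}, 17:183--198, 1997.

\bibitem{PT}
W. Pugh and T. Teitelbaum.
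Incremental computation via function caching.
In \emph{Proc. POPL}, 1989.

\bibitem{Roberts}
M. Roberts, W. Hayes, B. R. Hunt, S. M. Mount, and J. A. Yorke.
Reducing storage requirements for biological sequence comparison.
\emph{Bioinformatics}, 20(18):3363--3369, 2004.

\bibitem{SWA}
S. Schleimer, D. S. Wilkerson, and A. Aiken.
Winnowing: Local algorithms for document fingerprinting.
In \emph{Proc. SIGMOD}, 2003.

\bibitem{THS}
K. Tangwongsan, M. Hirzel, and S. Schneider.
In-order sliding-window aggregation in worst-case constant time.
\emph{VLDB J.}, 30(6):933--957, 2021.

\bibitem{vH}
M. van Herk.
A fast algorithm for local minimum and maximum filters on rectangular and octagonal
kernels.
\emph{Pattern Recognition Lett.}, 13(7):517--521, 1992.

\bibitem{Zhu}
H. Zhu, T. Xin, J. Yan, Y. Mao, J. Cao, Y. Lin, M. Dong, W. Zhu, and H. Chen.
Different parallelism, same bits: Bitwise-consistent LLM reinforcement learning with
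Unimatch.
arXiv:2611.37869, 2026.

\end{thebibliography}

\end{document}
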